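# Length Generalization via Linearity of Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Length generalization* asks that a model trained on short inputs remain accurate on long ones. Awasthi, Gupta, and Kumar (2025) proved such a guarantee for one-layer attention models on sparse tasks: if the model has a large margin on all but an $\varepsilon$ fraction of inputs subsampled from length $N$ to length about $n$, then its error at length $N$ is $O(\varepsilon N/n)$. Their proof splits the tokens by sign, conditions on part of the sample, and applies an anti-concentration theorem derived from a Chernoff bound.

We prove the same theorem by taking the expectation of one nonnegative sum. The proof needs no lemma, improves the error bound from $2\varepsilon N/n$ to $\frac43\varepsilon N/n$, and allows arbitrary dependence among the sampled positions. Changing one line gives the optimal margin threshold.

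## 1 Introduction

Transformers that solve short instances of a task often fail on longer ones (Anil et al., 2022), so it is useful to have conditions on short inputs that rule out such failures. Awasthi, Gupta, and Kumar (2025), henceforth AGK, gave one for *sparse* tasks, in which a few anchor tokens determine the answer. Shorten a long input by deleting non-anchor tokens at random. Their main result, Theorem 3.1 of their paper, says that a one-layer attention model that is usually confident and correct on the shortened input is usually correct on the original.

The obstacle in proving this is that the margin on the shortened input is a ratio of two random sums, and the numerator has terms of both signs. AGK separate out the negative non-anchor terms, condition on the sampling of all the others, and distinguish two cases according to the sign of the conditioned sum. They then control the negative terms with an anti-concentration theorem. That theorem has its own case analysis, on the size of the largest coefficient, and ends with a Chernoff bound.

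**Our results.** We show that all of these steps can be omitted.

1. We measure each token's contribution by its *deficit*, the amount by which it falls short of the largest possible contribution. Deficits are nonnegative and additive. On a misclassified input, any subsample with a large margin contains less than an $n/(4N)$ fraction of the total deficit, while the average subsample contains at least an $n/N$ fraction. Comparing these two numbers proves the theorem.

2. The proof uses only the probability that each individual token is kept. It therefore also covers the fixed-length subsampling in AGK's experiments, and it carries over to multi-token outputs.

3. For $N\le cn$, we identify the margin threshold for such a theorem as $2\|V\|\frac{c-1}{c+1}$, where $V$ is the value matrix. We also show that the factor $N/n$ is necessary.

Section 2 gives the definitions, and Section 3 contains the whole proof of the main theorem. Section 4 treats tightness and is not needed for that proof.

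### 1.1 Related Work

**Empirical Work.** Awasthi and Gupta (2023) found that training on an auxiliary task improves length generalization for sorting. AGK combine auxiliary tasks with subsampled long inputs, a procedure motivated by the theorem studied here.

**Theoretical Work.** Huang et al. (2025) prove asymptotic guarantees using limit transformers. Izzo et al. (2025) make these quantitative by simulating long inputs with short ones, including random subsequences. Golowich et al. (2025) derive guarantees from a different notion of sparsity. These works use hypotheses other than AGK's margin condition.

**Previous Proof.** The only earlier proof of the theorem that we know is AGK's. We keep its starting point: fix a misclassified input, write the margin as a weighted average of numbers bounded by $2\|V\|$, and show that a subsample has small margin with probability $\Omega(n/N)$. Our expectation step is the usual one-line argument for the reverse Markov inequality (see Shalev-Shwartz and Ben-David, 2014, Appendix B). The new ingredient is to apply it to the deficit.

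## 2 The Framework

The model and definitions in this section are those of AGK. Fix finite alphabets $\Sigma$ and $\Gamma$, a target function $f:\Sigma^*\to\Gamma$, and a distribution $\mathcal D_k$ on $\Sigma^k$ for each $k$. For $\mathbf x\in\Sigma^N$ and $S\subseteq[N]$, write $\mathbf x_S$ for the subsequence at the positions in $S$.

### 2.1 Single-Token Outputs

A one-layer attention-only transformer $\mathcal M=(E,D,K,Q,V)$ has one head and no positional encoding. Its encoder $E$ has a column $\mathbf e_\sigma$ for each $\sigma\in\Sigma\cup\{\perp\}$, where $\perp$ marks the end of the input. Its decoder $D$ has a column $\mathbf d_j$ for each $j\in\Gamma$. On input $\mathbf x$, the model computes

$$
\mathbf z(\mathbf x)=\sum_i w_i\,V\mathbf e_{x_i},
\qquad
w_i=\frac{\exp\langle K\mathbf e_{x_i},Q\mathbf e_\perp\rangle}{\sum_k\exp\langle K\mathbf e_{x_k},Q\mathbf e_\perp\rangle},
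$$

and outputs a symbol $j$ maximizing $\langle\mathbf z(\mathbf x),\mathbf d_j\rangle$. Deleting tokens only renormalizes the weights. That is, with $w(S):=\sum_{i\in S}w_i\le1$,

$$
\mathbf z(\mathbf x_S)=\frac1{w(S)}\sum_{i\in S}w_i\,V\mathbf e_{x_i}. \tag{1}
$$

The *margin* on $\mathbf x$ is

$$
\mu(\mathbf x):=\min_{j\ne f(\mathbf x)}\langle\mathbf z(\mathbf x),\mathbf d_{f(\mathbf x)}-\mathbf d_j\rangle .
$$

**Definition 2.1 (Goodness).** The model is *$(\varepsilon,\gamma)$-good* for a distribution if $\Pr[\mu(\mathbf x)\le\gamma]\le\varepsilon$ under that distribution. Goodness *at length $N$* refers to $\mathcal D_N$.

In particular, $(\varepsilon,0)$-goodness bounds the error probability by $\varepsilon$, with ties counted as errors.

**Definition 2.2 (Sparsity).** For $s\ge1$, call $f$ *$s$-sparse* if every input $\mathbf x$ has an *anchor set* $A(\mathbf x)$ of $s$ positions such that $f(\mathbf x_S)=f(\mathbf x)$ whenever $S\supseteq A(\mathbf x)$.

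From now on, $f$ is $s$-sparse and $N>n$.

**Definition 2.3 (Perturbation).** Draw $\mathbf x\sim\mathcal D_N$. Form $S$ from $A(\mathbf x)$ by adding each other position independently with probability $n/(N-s)$, capped at $1$. The law of $\mathbf x_S$ is the *$(N,n)$-perturbation* of $\mathcal D_N$.

We use only the following two properties of $S$, which hold for each fixed $\mathbf x$:

$$
S\supseteq A(\mathbf x),\qquad\text{and}\qquad \Pr[i\in S]\ge n/N\quad\text{for all }i\in[N]. \tag{2}
$$

**Definition 2.4 (Robustness).** The model is *$(N,n)$-robust with parameters $(\varepsilon,\gamma)$* if $(\varepsilon,\gamma)$-goodness holds for both $\mathcal D_n$ and the $(N,n)$-perturbation of $\mathcal D_N$.

## 3 Length Generalization Bounds

The following is AGK's Theorem 3.1 with an explicit constant. Here $\|V\|$ is the operator norm.

**Theorem 3.1 (Single-Token Generalization).** *Let $c>1$ and $N\le cn$, and let $\mathcal M$ be a one-layer attention-only transformer whose encoder and decoder columns are unit vectors. If $\mathcal M$ is $(N,n)$-robust with parameters $(\varepsilon,\gamma)$ and $\gamma>2\|V\|\left(1-\frac1{4c}\right)$, then it is $\left(\frac43\varepsilon N/n,\,0\right)$-good at length $N$.*

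*Proof.* Put $B:=2\|V\|$. We may assume $B>0$, since otherwise every margin is zero and robustness forces $\varepsilon\ge1$.

Fix $\mathbf x\in\Sigma^N$ with $\mu(\mathbf x)\le0$, and let $j$ attain the minimum defining $\mu(\mathbf x)$. Set $\alpha_i:=\langle V\mathbf e_{x_i},\mathbf d_{f(\mathbf x)}-\mathbf d_j\rangle$. The columns are unit vectors, so $|\alpha_i|\le B$. Define the *deficit* of a set of positions by

$$
u(S):=\sum_{i\in S}w_i\,(B-\alpha_i).
$$

Every summand is nonnegative, and the total deficit is $U:=u([N])=B-\mu(\mathbf x)\ge B$.

Suppose $S\supseteq A(\mathbf x)$ and $\mu(\mathbf x_S)>\gamma$. Since $f(\mathbf x_S)=f(\mathbf x)$, equation (1) gives $\sum_{i\in S}w_i\alpha_i>\gamma\,w(S)$. Hence

$$
u(S)<(B-\gamma)\,w(S)\le\frac B{4c}\le\frac U{4c}. \tag{3}
$$

Now let $S$ be the random set of Definition 2.3. We bound its expected deficit from below by (2) and linearity of expectation. We bound it from above by using (3) when the margin exceeds $\gamma$, and $u(S)\le U$ otherwise:

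$$
\frac nN\,U\;\le\;\mathbb E[u(S)]\;\le\;\frac U{4c}+U\cdot\Pr_S[\mu(\mathbf x_S)\le\gamma]. \tag{4}
$$

As $1/c\le n/N$, the probability in (4) is at least $3n/(4N)$. This holds for every $\mathbf x$ with $\mu(\mathbf x)\le0$, so robustness gives

$$
\varepsilon\;\ge\;\Pr_{\mathbf x,S}[\mu(\mathbf x_S)\le\gamma]\;\ge\;\frac{3n}{4N}\,\Pr_{\mathbf x\sim\mathcal D_N}[\mu(\mathbf x)\le0].\qquad\square
$$

The proof applies to every sampling rule satisfying (2), even one that depends on the input or keeps tokens in correlated blocks. One example is to keep the anchors together with a uniformly random set of exactly $n$ other positions.

### 3.1 Extension to Multi-Token Outputs

Suppose the correct output on $\mathbf x\in\Sigma^N$ is $y_1\cdots y_m$. At step $t$, the model predicts $y_t$ from the context $\mathbf x\circ\perp\circ\,y_1\cdots y_{t-1}$, whose last token supplies the query. Each context has length at most $L:=N+m$.

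Following Appendix A of AGK, assume that each step computes an $s$-sparse function. Draw $\mathbf x\sim\mathcal D_N$ and perturb each of its contexts as in Definition 2.3, holding the query fixed. Let $\mu_t$ and $\tilde\mu_t$ be the margins at step $t$ before and after perturbation.

**Theorem 3.2 (Multi-Token Generalization).** *Let $c>1$ and $L\le2cn$. Suppose that the encoder and decoder columns are unit vectors and that $\gamma>2\|V\|\left(1-\frac1{4c}\right)$. Then for every set of steps $T\subseteq[m]$,*

$$
\Pr[\exists t\in T:\mu_t\le0]\;\le\;\frac{2L}n\,\Pr[\exists t\in T:\tilde\mu_t\le\gamma].
$$

*Proof.* The case $V=0$ is again trivial. Fix an input with $\mu_t\le0$ for some $t\in T$, and apply the derivation of (4) to the context and query of that step. Each position is kept with probability at least $n/L$. Thus $\tilde\mu_t\le\gamma$ with probability at least $\frac nL-\frac1{4c}\ge\frac n{2L}$. Averaging over inputs gives the claim. $\square$

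The choices $T=\{1\}$ and $T=\{2,\dots,m\}$ give the two conditions in AGK's definition of multi-token goodness, and hence the $O(\varepsilon L/n)$ bound of their Theorem A.5. Their statement lists only $N\le cn$, but their proof uses that every context has length at most $cn$. Theorem 3.2 covers that range. It also covers $N\le cn$ whenever $m\le N$.

## 4 Tightness

We first weaken the margin assumption by replacing line (3).

**Theorem 4.1 (Smaller Margins).** *In Theorem 3.1, replace the assumption on $\gamma$ by $\gamma\ge2\|V\|\frac{1-\theta}{1+\theta}$, where $0\le\theta<1/c$. Then $\mathcal M$ is $\left(\frac{\varepsilon N/n}{1-c\theta},\,0\right)$-good at length $N$.*

*Proof.* Keep the notation of the proof of Theorem 3.1. The new assumption says that $B-\gamma\le\theta(B+\gamma)$. If $S\supseteq A(\mathbf x)$ and $\mu(\mathbf x_S)>\gamma$, then

$$
u(S)<\theta(B+\gamma)\,w(S)\le\theta\sum_{i\in S}w_i(B+\alpha_i)\le\theta\,(B+\mu(\mathbf x))\le\theta U,
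$$

where the third inequality uses $B+\alpha_i\ge0$ to extend the sum to $[N]$. So (4) holds with $\theta$ in place of $1/(4c)$, and the probability there is at least $n/N-\theta\ge(1-c\theta)\,n/N$. Average over $\mathbf x$ as before. $\square$

Thus every margin above $2\|V\|\frac{c-1}{c+1}$ yields an error bound proportional to $\varepsilon$. The next result shows that neither this threshold nor the factor $N/n$ can be improved.

**Proposition 4.2 (Lower Bounds).** *There are a $1$-sparse function, input distributions, and models with unit columns and $\|V\|=1$ that realize each of the following.*

*(a) Given $N>n$, $\gamma\in[0,2)$, and $\delta\in[0,1]$, the model is $(N,n)$-robust with parameters $\left(\frac{\delta n}{N-1},\gamma\right)$ and has error $\delta$ at length $N$.*

*(b) Given $c>1$ and $\theta\in(1/c,1)$, for all large $n$ and $N=\lfloor cn\rfloor$, the model is $(N,n)$-robust with parameters $\left(O_{c,\theta}(1/n),\,2\frac{1-\theta}{1+\theta}\right)$ and has error $1$ at length $N$.*

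*Proof.* Let $f$ be the OR of a bit string. Its anchor is the first $1$, or the first position if there is no $1$. Work in dimension one, with

$$
\mathbf e_1=\mathbf e_\perp=\mathbf d_1=1,\qquad \mathbf e_0=\mathbf d_0=-1,\qquad Q=V=1,\qquad K=\tfrac12\ln R,
$$

for a parameter $R>0$. A string with $a\ge1$ ones and $b$ zeros has margin $2\frac{Ra-b}{Ra+b}$.

(a) Take $R=1/N$, and let $\mathcal D_n$ be concentrated on $1^n$. Let $\mathcal D_N$ produce $1^{N-1}0$ with probability $\delta$, and $1^N$ otherwise. For these strings and their perturbations, the margin is negative if the zero is present and equals $2$ if it is absent. The perturbation keeps the zero with probability $n/(N-1)$, which proves the claim.

(b) Take $R=N-2$, and let each $\mathcal D_k$ be concentrated on $1\,0^{k-1}$. At length $N$ the margin is negative. The margin on $1\,0^b$ exceeds $2\frac{1-\theta}{1+\theta}$ exactly when $b<\theta R$. Put $\eta:=(c\theta-1)/2>0$, so that $\theta R\ge(1+\eta)n$ for large $n$. Under $\mathcal D_n$ we have $b=n-1<\theta R$. Under the perturbation, $b$ is binomial with mean $n$ and variance at most $n$, so Chebyshev's inequality gives $\Pr[b\ge\theta R]\le1/(\eta^2n)$. $\square$

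Example (b) is an instance of the known dispersion of softmax attention on long inputs (see, e.g., Veličković et al., 2024).

## 5 Conclusion

AGK's guarantee follows from linearity of expectation once token contributions are written as deficits. The argument relies on equation (1), which says that deleting a token leaves the values and relative weights of the other tokens unchanged. This generally fails with positional encodings or with more than one layer. Finding a substitute for the deficit in those models is a natural next question.
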